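# A SHORT PROOF OF THE DONTCHEV–HAGER INVERSE MAPPING THEOREM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $F$ be a set-valued map from a complete metric space to a linear space with an invariant metric, and let $f$ be strictly stationary at the reference point. Dontchev and Hager showed that each of four local Lipschitz properties holds for $F^{-1}$ exactly when it holds for $(f+F)^{-1}$. We give one short proof for all four. It rests on the fact that a pseudo-Lipschitz map becomes Lipschitz when the complement of a neighborhood is added to its values.

*Key words and phrases.* Set-valued map, inverse mapping theorem, pseudo-Lipschitz map, Lipschitz selection.

This note contains a self-contained proof of the inverse mapping theorem of Dontchev and Hager [6], under the original hypotheses and with the original estimate for the Lipschitz constant. We describe the solutions of $y\in f(x)+F(x)$ near the reference point as zeros of a real function that is continuous on the whole space. No set-valued fixed point theorem, variational principle, or metric regularity is used.

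Throughout, $(X,\rho)$ is a metric space, and $Y$ is a linear space whose metric $d$ is *invariant*, that is, unchanged by translations. The closed ball of radius $a$ about $x$ is written $B_a(x)$, with $B_\infty(x)=X$. For $C,D\subset X$ we put

$$\operatorname{dist}(x,D)=\inf_{p\in D}\rho(x,p),\qquad e(C,D)=\sup_{x\in C}\operatorname{dist}(x,D),$$

where $\inf\emptyset=+\infty$ and $\sup\emptyset=0$. The inverse of a set-valued map $F$ is given by $F^{-1}(y)=\{x: y\in F(x)\}$. A map $A$ from $Y$ to the subsets of $X$, with $x_0\in A(y_0)$, is *pseudo-Lipschitz* around $(y_0,x_0)$ with constant $\gamma$ if there are neighborhoods $U$ of $x_0$ and $V$ of $y_0$ such that

$$e(A(y)\cap U,A(y'))\le\gamma\, d(y,y')\quad\text{for } y,y'\in V.$$

It is *Lipschitz* on $V$ if this holds with $U=X$.

The pseudo-Lipschitz property, due to Aubin [1], controls a map only inside $U$, and much of the work in earlier proofs goes into staying there. Dontchev and Hager prove a local fixed point lemma, whose induction keeps the iterates in a ball. They fit it to the problem by a system of inequalities among radii, establish closedness separately, and apply the lemma again for single-valued selections. Later treatments, in the tradition of Graves [10] and Dmitruk, Milyutin, and Osmolovskii [4], are phrased in terms of metric regularity, which must then be converted into the pseudo-Lipschitz property. They use the same lemma [3, 7], a direct iteration confined to a ball [7], or a criterion derived from Ekeland's principle [11].

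Intersecting the values with a ball does not remove the restriction to $U$, since the resulting map need not even be lower semicontinuous [5, §2]. We enlarge the values instead. If $E=X\setminus U$, then

$$(1)\qquad e(C\cup E,\,D\cup E)\le e(C\cap U,\,D)\quad\text{for all } C,D\subset X,$$

because a point of $C\cup E$ lies either in $E$ or in $C\cap U$. Thus $A(\cdot)\cup E$ is Lipschitz on $V$. After this enlargement the iteration needs no confinement, and the solution sets are closed because they are zero sets.

We have not met this use of (1) elsewhere. Its closest relatives are the hypotheses involving $\operatorname{dist}(x,X\setminus U)$ in Milyutin regularity [11, §2.2] and in local fixed point theorems [2, 8]. The other ingredients are known. Rockafellar [14] characterized pseudo-Lipschitz maps by their distance functions. Our lemma is the classical geometric iteration, as used by Nadler [13] and Lim [12]; Feng and Liu [9] also apply it to a residual function. The symmetry argument, the inclusion $x\in S(y-f(x))$, and the final estimate for single-valued maps come from [6].

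Let $x_0\in A(y_0)$. A map $S$ is a *selection* of $A$ if $x_0\in S(y_0)$ and $S(y)\subset A(y)$ for $y$ near $y_0$. It is a *truncation* of $A$ if $S(\cdot)=A(\cdot)\cap B_\theta(x_0)$ for some $\theta\in(0,\infty]$. In these terms, the four properties of $A$ around $(y_0,x_0)$ studied in [6] read as follows.

(L1) Some selection of $A$ is closed-valued near $y_0$ and pseudo-Lipschitz around $(y_0,x_0)$.

(L2) Some truncation of $A$ is closed-valued near $y_0$ and pseudo-Lipschitz around $(y_0,x_0)$.

(L3) Some selection of $A$ is single-valued and Lipschitz near $y_0$.

(L4) Some truncation of $A$ is single-valued and Lipschitz near $y_0$.

A function $f:X\to Y$ is *strictly stationary* at $x_0$ if, for each $\varepsilon>0$, it is Lipschitz with constant $\varepsilon$ on some neighborhood of $x_0$.

**Theorem** (Dontchev and Hager). *Suppose that $X$ is a complete metric space, $Y$ is a linear space with an invariant metric, $F$ maps $X$ to the subsets of $Y$, $y_0\in F(x_0)$, and $f:X\to Y$ is strictly stationary at $x_0$. For each $i\in\{1,2,3,4\}$, these two statements are equivalent.*

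- (i) *$F^{-1}$ satisfies* (L$i$) *around $(y_0,x_0)$.*
- (ii) *$(f+F)^{-1}$ satisfies* (L$i$) *around $(y_0+f(x_0),x_0)$.*

Completeness enters only through the following fact about real functions, which is proved after the theorem.

**Lemma** (zeros). *Let $X$ be complete, let $u:X\to[0,\infty)$ be continuous, and let $0<\lambda<1$. Suppose that, whenever $u(x)<t$, there is a point $x'$ with $\rho(x,x')<t$ and $u(x')<\lambda t$. Then*

$$\operatorname{dist}(x,u^{-1}(0))\le \frac{u(x)}{1-\lambda}\quad\text{for every } x\in X.$$

*Proof of Theorem.* Replacing $(F,f)$ by $(f+F,-f)$ interchanges (i) and (ii), so we assume (i) and prove (ii). Put $z_0=y_0+f(x_0)$, and let $S$ be the selection or truncation of $F^{-1}$ supplied by (L$i$). In all four cases there are $\gamma>0$, an open neighborhood $U$ of $x_0$, and a neighborhood $V$ of $y_0$ such that, for $v,v'\in V$, the set $S(v)$ is a closed subset of $F^{-1}(v)$ (a single point if $i=3,4$) and

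$$(2)\qquad e(S(v)\cap U,S(v'))\le\gamma\, d(v,v').$$

Fix $\lambda\in(0,1)$, and shrink $U$ until $f$ has Lipschitz constant $\lambda/\gamma$ on it. Since $d$ is invariant,

$$(3)\qquad \gamma\, d(y-f(x),\,y'-f(x'))\le\gamma\, d(y,y')+\lambda\rho(x,x')\quad\text{for } x,x'\in U,\ \ y,y'\in Y.$$

Taking $(x',y')=(x_0,z_0)$, we see that $y-f(x)\in V$ for all $x\in U$ and $y\in W$, once $U$ and the neighborhood $W$ of $z_0$ are small enough.

Let $E=X\setminus U$. For $y\in W$ and $x\in X$, define

$$\Phi_y(x)=S(y-f(x))\cup E,\qquad u_y(x)=\operatorname{dist}(x,\Phi_y(x)).$$

Combining (1), (2), and (3) gives

$$(4)\qquad e(\Phi_y(x),\Phi_{y'}(x'))\le\gamma\, d(y,y')+\lambda\rho(x,x')\quad\text{for } x,x'\in U,\ \ y,y'\in W.$$

The lemma applies to $u_y$. Indeed, this function vanishes on $E$, and it is finite on $U$ by (4), since $x_0\in\Phi_{z_0}(x_0)$. It is Lipschitz on $U$ with constant $1+\lambda$ by (4), and it is continuous at the points of $E$ because $0\le u_y\le\operatorname{dist}(\cdot,E)$. Now let $u_y(x)<t$. If $x\in E$, take $x'=x$. Otherwise take $x'\in\Phi_y(x)$ with $\rho(x,x')<t$. Then either $x'\in E$ and $u_y(x')=0$, or $x'\in U$ and (4) gives $u_y(x')\le\lambda\rho(x,x')<\lambda t$.

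Choose $a>0$ with $B_a(x_0)\subset U$, and with $a\le\theta$ if $i=2,4$. Set

$$T(y)=\{x\in B_a(x_0): x\in S(y-f(x))\}.$$

The inclusion $x\in F^{-1}(y-f(x))$ means that $x\in(f+F)^{-1}(y)$. Hence $T$ is a selection of $(f+F)^{-1}$ around $(z_0,x_0)$, and it is a truncation if $i=2,4$. For $y\in W$ we have $T(y)=u_y^{-1}(0)\cap B_a(x_0)$, because $\Phi_y(x)$ is closed for $x\in U$. In particular, $T(y)$ is closed.

Put $\kappa=\gamma/(1-\lambda)$, and shrink $W$ so that $\kappa\operatorname{diam}W<a/2$. If $y,y'\in W$ and $x\in T(y)\cap B_{a/2}(x_0)$, then $u_{y'}(x)\le\gamma\, d(y,y')$ by (4). By the lemma, the distance from $x$ to the zeros of $u_{y'}$ is at most $\kappa\, d(y,y')<a/2$. Every zero within $a/2$ of $x$ belongs to $T(y')$, so

$$(5)\qquad \operatorname{dist}(x,T(y'))\le\kappa\, d(y,y').$$

Thus $T$ is pseudo-Lipschitz around $(z_0,x_0)$, which settles $i=1,2$.

For $i=3,4$, note that $T$ has nonempty values on $W$, by (5) with $(x,y)=(x_0,z_0)$. If $y,y'\in W$, $x\in T(y)$, and $x'\in T(y')$, then $S(y'-f(x'))=\{x'\}$, so (2) and (3) give

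$$\rho(x,x')\le\gamma\, d(y,y')+\lambda\rho(x,x').$$

That is, $\rho(x,x')\le\kappa\, d(y,y')$. Hence $T$ is single-valued and Lipschitz on $W$. ∎

*Remark.* Since $\lambda$ may be arbitrarily small, a constant $\gamma$ in either of (i) and (ii) yields every constant $\gamma^+>\gamma$ in the other. This is the estimate recorded in [6].

*Proof of Lemma.* Let $t>u(x)$ and $\xi_0=x$. Applying the hypothesis with $t,\lambda t,\lambda^2t,\dots$ produces points $\xi_n$ with $u(\xi_n)<\lambda^nt$ and $\rho(\xi_n,\xi_{n+1})<\lambda^nt$. They converge to a point within $t/(1-\lambda)$ of $x$, and $u$ vanishes there by continuity. Now let $t$ decrease to $u(x)$. ∎

Two further known results follow from the same argument. The first concerns Lipschitz perturbations; for $i=2,4$, compare [7, Chapter 5].

**Corollary 1.** *Let $X$, $Y$, $F$, $x_0$, and $y_0$ be as in the theorem, and let $\gamma,\varepsilon>0$ satisfy $\gamma\varepsilon<1$. Suppose that $F^{-1}$ satisfies* (L$i$) *around $(y_0,x_0)$ with constant $\gamma$, and that $f:X\to Y$ is Lipschitz near $x_0$ with constant $\varepsilon$. Then $(f+F)^{-1}$ satisfies* (L$i$) *around $(y_0+f(x_0),x_0)$ with constant $\gamma/(1-\gamma\varepsilon)$.*

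*Proof.* In deriving (ii) from (i), strict stationarity served only to give (3). That inequality now holds with $\lambda=\gamma\varepsilon$. ∎

The second is the existence assertion of the fixed point lemma on which the proof in [6] was built.

**Corollary 2.** *Let $\Phi$ map a complete metric space $X$ to its closed subsets, and let $\xi_0\in X$, $r>0$, and $0\le\lambda<1$. If $\operatorname{dist}(\xi_0,\Phi(\xi_0))<r(1-\lambda)$ and*

$$e(\Phi(x)\cap B_r(\xi_0),\Phi(x'))\le\lambda\rho(x,x')\quad\text{for } x,x'\in B_r(\xi_0),$$

*then $x\in\Phi(x)$ for some $x\in B_r(\xi_0)$.*

*Proof.* Increasing $\lambda$ slightly, we may assume that $\lambda>0$. Let $U$ be the open ball of radius $r$ about $\xi_0$, and let $E=X\setminus U$. By (1), the map $\Phi(\cdot)\cup E$ is Lipschitz on $U$ with constant $\lambda$. The lemma therefore applies to $u(x)=\operatorname{dist}(x,\Phi(x)\cup E)$, exactly as it did to $u_y$. Since $u(\xi_0)<r(1-\lambda)$, the function $u$ has a zero in $U$, and this zero is a fixed point of $\Phi$. ∎
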